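# Converse duality for nondifferentiable multiobjective variational problems without second order or linear independence hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Converse duality is proved for Wolfe and Mond–Weir type duals of a nondifferentiable multiobjective variational problem. The duals have positive weights and one auxiliary function for each square root term. The closed range, twice differentiability, linear independence and second order hypotheses of Kim and Kim are all removed. We assume instead convexity in the derivative, strict for one objective, and a minimality property that follows from strict generalized $(F,\rho)$-convexity. The Mond–Weir dual is taken with an integral constraint, and for it we also assume that violated constraints have nonzero gradients. The finite-dimensional analogue of the Mond–Weir theorem is false.

## 1. Introduction

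Duality for constrained variational problems goes back to Mond and Hanson [7]. Chandra, Craven and Husain [2] added a square root term to the objective, and Bector and Husain [1] treated several objectives. Kim and Kim [5] combined these features under the generalized $(F,\rho)$-convexity of Preda [9]. Their converse duality theorems [5, Theorems 5 and 8] require, besides the hypotheses of weak duality, that

1. the derivative of the Euler operator have weak* closed range;
2. the data be twice continuously differentiable;
3. the Euler expressions of the objectives be linearly independent;
4. the linearized Euler operator satisfy a definiteness condition.

Husain, Ahmed and Mattoo [3] and Husain and Mattoo [4] studied integrands of higher order, and the same four requirements appear in [4, Theorem 3]. They come from applying Fritz John conditions to the dual, and they are restrictive. The third, for instance, fails whenever the multiplier of the constraints is zero. For finite-dimensional programs see Weir [11] and Mangasarian [6, Chapter 8]. The strict converse theorem in [6] needs no Hessian, but it presupposes a primal solution and a constraint qualification.

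In this paper we prove converse duality with none of the four requirements (Theorems 3 and 5). The data are only continuously differentiable. No constraint qualification, growth condition or primal solution is assumed. We do assume convexity in $\dot x$, strict for one objective, and a strict form of the inequality that underlies weak duality, taken against all arcs with the given endpoints. These assumptions are not implied by those of [5], but examples show that neither kind of strictness can be dropped. The Mond–Weir theorem also uses nonvanishing gradients of violated constraints. It depends on the continuum of constraints, and it fails for strictly convex quadratic programs in one variable.

Our duals are in the form of [3,4]. The weights are positive, each square root has its own auxiliary function, and the Mond–Weir [8] constraint is an integral inequality. Zero weights and the single auxiliary function of [5] are discussed at the end. The pointwise Mond–Weir constraint of [5] is not treated.

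The proofs improve a dual point directly. Perturbing the multipliers is the idea behind the Hanson–Huard theorem (see [6, Chapter 8]). With several objectives, the difficulty is to prevent every one of them from decreasing when their first variations are dependent. We achieve this in Theorem 1 by an exact penalty, in the spirit of Zangwill [13] and of the reference point scalarizations of Wierzbicki [12]. The passage from weak to strong convergence by strict convexity is classical; see Visintin [10].

## 2. Notations and preliminary results

Let $I=[a,b]$ and $P=\{1,\dots,p\}$. Let $\mathcal L$ be the set of Lipschitz arcs $x:I\to R^n$ with $x(a)=\alpha$ and $x(b)=\beta$. Nearness of arcs refers to the norm $\|x\|=\|x\|_\infty+\|\dot x\|_\infty$. Let $\mathcal Y\subset\mathcal L$ consist of the arcs with piecewise continuous derivative. At a jump, pointwise conditions apply to both one-sided limits. Inequalities between vectors, including strict ones, are componentwise.

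The functions $f^i(t,x,v)$, $i\in P$, and $g(t,x,v)\in R^m$ are continuously differentiable. Each $B_i(t)$ is a continuous symmetric positive semidefinite matrix. The primal problem is

$$
\text{(MP)}\qquad \text{Minimize } J(x)=(J_1(x),\dots,J_p(x))\quad\text{over } X=\{x\in\mathcal Y:\ g(t,x,\dot x)\le0 \text{ on } I\},
$$

where

$$
J_i(x)=\int_a^b\big[f^i(t,x,\dot x)+(x^TB_ix)^{1/2}\big]\,dt .
$$

A feasible point of a vector problem is *efficient* if no feasible point is at least as good in every objective and better in one.

We call $\lambda:I\to R^m$ and $\omega=(\omega_1,\dots,\omega_p)$, $\omega_i:I\to R^n$, *admissible* if they are piecewise continuous, $\lambda\ge0$, and $\omega_i^TB_i\omega_i\le1$ for all $i$. Put

$$
\Phi_i^\omega(x)=\int_a^b\big[f^i(t,x,\dot x)+x^TB_i\omega_i\big]\,dt,\qquad 
\Gamma^\lambda(x)=\int_a^b\lambda^Tg(t,x,\dot x)\,dt .
$$

The generalized Schwarz inequality and the signs of $\lambda$ and $g$ give

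$$
\Phi^\omega(x)\le J(x)\quad(x\in\mathcal L),\qquad \Gamma^\lambda(x)\le0\quad(x\in X). \tag{1}
$$

By an *integral functional* we mean $\Theta(x)=\int_a^b\theta(t,x,\dot x)\,dt$, where $\theta,\theta_x,\theta_v$ are jointly continuous over each interval of a finite partition of $I$, up to its endpoints. Constants are included. Write

$$
\Theta[y](t)=\theta_v(t,y(t),\dot y(t))+\int_t^b\theta_x(s,y(s),\dot y(s))\,ds .
$$

For Lipschitz $\eta$ with $\eta(a)=0$, the first variation is $\Theta'(y)\eta=\int_a^b\Theta[y]\cdot\dot\eta\,dt$. In linear relations between first variations, $\eta$ is understood to vanish at $b$ as well. Thus $\Theta'(y)=0$ means that $\Theta[y]$ is constant almost everywhere. This is the Euler equation together with the corner condition.

**Definition 1.** For $x,y\in\mathcal L$, let $F(x,y;\cdot)$ be a sublinear functional on first variations, and let $d(x,y)\ge0$. Abbreviate $F(x,y;\Theta'(y))$ to $F(\Theta')$ and $d(x,y)$ to $d$. The functional $\Theta$ is, at $y$,

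- *$(F,\rho)$-convex* if $\Theta(x)-\Theta(y)\ge F(\Theta')+\rho d^2$;
- *$(F,\rho)$-pseudoconvex* if $F(\Theta')\ge-\rho d^2$ implies $\Theta(x)\ge\Theta(y)$;
- *$(F,\rho)$-quasiconvex* if $\Theta(x)\le\Theta(y)$ implies $F(\Theta')\le-\rho d^2$.

Each condition is required for all $x\in\mathcal L$. The first two are *strict* if the final inequality is strict for $x\ne y$.

In [5], $F$ is the integral of a pointwise sublinear function of the Euler expression. Only sublinearity is used here.

A *tube* around $y\in\mathcal Y$ is a set $\{(t,x,v):|x-y(t)|+|v-\dot y(t)|<r\}$ with $r>0$. We use two conditions.

**(C)** On some tube around $y$, all $f^i$ and $g^j$ are convex in $v$, and at least one $f^i$ is strictly convex in $v$.

**(N)** For each $j$, we have $(g^j_x,g^j_v)\neq0$ wherever $g^j>0$.

Condition (N) holds if $X\ne\emptyset$ and each $g^j(t,\cdot,\cdot)$ is convex or pseudoconvex.

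**Lemma 1.** *Let $y\in\mathcal Y$ and let $\omega$ be admissible.*

(a) *If $\Phi_i^\omega(y)<J_i(y)$, there is an admissible $\tilde\omega$, differing from $\omega$ only in the $i$th component, with $\Phi_i^{\tilde\omega}(y)>\Phi_i^\omega(y)$.*

(b) *If $y\notin X$, there is a smooth $k:I\to R^m_+$ with $\Gamma^k(y)>0$.*

(c) *If also* (N) *holds, $k$ can be chosen so that $(\Gamma^k)'(y)$ lies outside any prescribed finite-dimensional space.*

**Proof.** (a) Choose a point $t_0$ of continuity of $\omega_i$ at which $y^TB_i\omega_i<(y^TB_iy)^{1/2}$. There $y^TB_iy>0$. Hence a suitable constant multiple $e$ of $y(t_0)$ satisfies $e^TB_ie<1$ and $y^TB_ie>y^TB_i\omega_i$ near $t_0$. Take $\tilde\omega_i=(1-h)\omega_i+he$, where $0\le h\le1$ is a smooth bump supported near $t_0$.

(b) For some $j$ there is an open interval $O$ on which $\dot y$ is continuous and $g^j(t,y,\dot y)>0$. Let the $j$th component of $k$ be a nonzero smooth bump $h\ge0$ supported in $O$, and let the other components vanish.

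(c) Every open subinterval of $O$ supports such an $h$ with $(\Gamma^k)'(y)\ne0$. Otherwise $g^j_x\eta+g^j_v\dot\eta$ would vanish on that subinterval for every smooth test function $\eta$, contrary to (N). Disjoint subintervals give linearly independent variations, and there are arbitrarily many of them. □

## 3. Optimality

The next theorem gives stationary arcs of a perturbed problem at which no unperturbed objective has decreased.

Let $y^0\in\mathcal Y$. Let $\Psi=(\Psi_1,\dots,\Psi_p)$, $E$, $G$ and $H$ be integral functionals, and set

$$
\Delta(x)=\Psi(x)-\Psi(y^0),\qquad G_s=G+sH .
$$

Let $W$ be the set of $\tau>0$ for which some $\mu\ge0$ satisfies

$$
\tau\cdot\Psi'(y^0)+\mu G'(y^0)=0,\qquad \mu G(y^0)=0 .
$$

**Theorem 1.** *Let $\tau^0\in W$, and assume the following.*

(a) *Either $G(y^0)<0$, or $G(y^0)=0$ and $G'(y^0)\neq0$. Also $H\ge0$ near $y^0$.*

(b) *$W=\{\tau\in T:\tau>0\}$ for a linear subspace $T\subset R^p$.*

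(c) *If $x\in\mathcal L$ and $G(x)\le0$, then $\tau\cdot\Delta(x)\ge0$ for all $\tau\in W$. If moreover $x\ne y^0$ is sufficiently near $y^0$, then $\tau^0\cdot\Delta(x)>0$.*

(d) *On a fixed tube around $y^0$, for $\tau$ near $\tau^0$ and small $s\ge0$, the integrand of $\tau\cdot\Psi+sE$ is strictly convex in $v$ and that of $G_s$ is convex in $v$.*

*Then for every $\delta>0$ there are $s\in(0,\delta)$, $\tau>0$, $\mu\ge0$ and $y\in\mathcal Y$ such that $|\tau-\tau^0|<\delta$, $\|y-y^0\|<\delta$, and*

$$
\tau\cdot\Psi'(y)+sE'(y)+\mu G_s'(y)=0,\qquad G_s(y)\le0,\qquad \mu G_s(y)=0, \tag{2}
$$

$$
\Psi(y)\ge\Psi(y^0). \tag{3}
$$

**Proof.** Choose $r>0$ so small that

$$
K=\{x\in\mathcal L:\ |\dot x-\dot y^0|\le r\ \text{a.e.}\}
$$

lies in the neighborhoods in (a) and (c), and that the set $|x-y^0(t)|\le r(b-a)$, $|v-\dot y^0(t)|\le r$ lies in the tube in (d). Choose $0<\varepsilon<\min(\delta,\tau^0_1,\dots,\tau^0_p)$ so that (d) applies for $|\tau-\tau^0|\le\varepsilon$.

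Write $z^-=(\max(-z_i,0))_{i\in P}$ and $N=\{\nu\ge0:|\nu|\le1\}$, with the Euclidean norm. Define the convex function

$$
\varphi(z)=\tau^0\cdot z+\varepsilon|z^-|=\max_{\nu\in N}\,(\tau^0-\varepsilon\nu)\cdot z .
$$

Its subgradients have the form $\tau^0-\varepsilon\nu$ with $\nu\in N$. If $z^-\neq0$, then necessarily $\nu=z^-/|z^-|$. Consider the problem

$$
\text{Minimize } M_s(x)=\varphi(\Delta(x))+sE(x)\quad\text{subject to } x\in K,\ G_s(x)\le0 . \tag{4}
$$

*Step 1: minimizers and their convergence.* The set $K$ is compact for uniform convergence, and uniform convergence in $K$ implies weak* convergence of the derivatives. An integral functional that is convex in $v$ is therefore lower semicontinuous on $K$. By (d), this applies to $G_s$. It applies to $M_s$ too, since $M_s$ is a maximum of such functionals.

By (a) there is $\eta$, vanishing at $a$ and $b$, with $G(y^0+\kappa\eta)<0$ for all small $\kappa>0$. Each such arc is feasible for (4) when $s$ is small. Thus we may take $s_k\downarrow0$ and solutions $y_k$ of (4) with $s=s_k$. Comparing with $y^0+\kappa\eta$ and letting $\kappa\downarrow0$ gives $\limsup M_{s_k}(y_k)\le0$. Since $E$ is bounded and $H\ge0$ on $K$,

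$$
\limsup_k\ \tau^0\cdot\Delta(y_k)\le0,\qquad G(y_k)\le0 . \tag{5}
$$

By lower semicontinuity and (c), the only uniform limit point of $(y_k)$ is $y^0$. Hence $y_k\to y^0$ uniformly, and $u_k=\dot y_k-\dot y^0$ tends to $0$ weak*.

Let $\psi$ be the integrand of $\tau^0\cdot\Psi$. It follows from (5) that

$$
\int_a^b\big[\psi(t,y^0,\dot y^0+u_k)-\psi(t,y^0,\dot y^0)-\psi_v(t,y^0,\dot y^0)\cdot u_k\big]\,dt\to0 .
$$

The bracket is nonnegative. By strict convexity and compactness, for each $\gamma>0$ it has a positive lower bound, independent of $t$ and $k$, where $|u_k|\ge\gamma$. Thus $u_k\to0$ in measure.

*Step 2: multipliers.* Let $U$ be the set of measurable $u:I\to R^n$ with $|u|\le r$. For $u\in U$, put $\eta_u(t)=\int_a^t(u-u_k)$ and

$$
\begin{aligned}
A_k(u)&=\varphi\big(\Delta(y_k)+\Psi'(y_k)\eta_u\big)-\varphi(\Delta(y_k))+s_kE'(y_k)\eta_u,\\
C_k(u)&=G_{s_k}(y_k)+G_{s_k}'(y_k)\eta_u .
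\end{aligned}
$$

Both functions are convex, and $\int_a^b u_k=0$. No $u\in U$ satisfies $A_k(u)<0$, $C_k(u)<0$ and $\int_a^b u=0$. Indeed, $y_k+\kappa\eta_u$ would then be feasible for (4) and better than $y_k$ for small $\kappa>0$.

Separate the origin from the convex set

$$
\Big\{\Big(z_1,z_2,\int_a^b u\Big):\ u\in U,\ z_1>A_k(u),\ z_2>C_k(u)\Big\}\subset R^{n+2}.
$$

We obtain a unit vector $(\kappa_k,\mu_k,c_k)$, with $\kappa_k,\mu_k\ge0$, such that

$$
\kappa_kA_k(u)+\mu_kC_k(u)-c_k\cdot\int_a^bu\ \ge0\qquad(u\in U).
$$

Taking $u=u_k$ shows that $\mu_kG_{s_k}(y_k)=0$ and that $u_k$ minimizes the left side. By the chain rule for convex subdifferentials, there is $\tau_k=\tau^0-\varepsilon\nu_k\in\partial\varphi(\Delta(y_k))$ such that

$$
\int_a^b(\kappa_km_k+\mu_kn_k-c_k)\cdot(u-u_k)\,dt\ge0\qquad(u\in U), \tag{6}
$$

where $m_k=(\tau_k\cdot\Psi+s_kE)[y_k]$ and $n_k=G_{s_k}[y_k]$.

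Pass to a subsequence on which $(\kappa_k,\mu_k,c_k,\nu_k)\to(\kappa^*,\mu^*,c^*,\nu)$, and put $\tau^*=\tau^0-\varepsilon\nu>0$. Step 1 and bounded convergence allow passage to the limit in (6). Since $U$ is a ball about $0$, we get

$$
\kappa^*(\tau^*\cdot\Psi)[y^0]+\mu^*G[y^0]=c^*,\qquad \mu^*G(y^0)=0 . \tag{7}
$$

If $\kappa^*=0$, then $\mu^*\neq0$, because otherwise $c^*=0$ as well. This gives $G(y^0)=0$ and $G'(y^0)=0$, contrary to (a). We may therefore rescale so that $\kappa_k=\kappa^*=1$. In particular, $\tau^*\in W$.

*Step 3: the bound on the derivative is inactive.* Let $\ell^k$ be the integrand of $\tau_k\cdot\Psi+s_kE+\mu_kG_{s_k}$, and put

$$
q_k(t)=c_k-\int_t^b\ell^k_x(s,y_k,\dot y_k)\,ds .
$$

By (6) and (d), for almost every $t$ the vector $\dot y_k(t)$ is the unique minimizer of

$$
v\mapsto \ell^k(t,y_k(t),v)-q_k(t)\cdot v\qquad\text{on } |v-\dot y^0(t)|\le r . \tag{8}
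$$

The functions $y_k$ and $q_k$ are continuous and converge uniformly. By (7), the minimizer for the limiting data is $\dot y^0(t)$.

Take one finite partition of $I$ adapted to the integrands and to $\dot y^0$. Over each of its closed intervals, the unique minimizer in (8) depends continuously on $t$ and on the finite-dimensional parameters $(y_k(t),q_k(t),\tau_k,s_k,\mu_k)$. These parameters range in a compact set. Consequently $y_k\in\mathcal Y$ and $\dot y_k\to\dot y^0$ uniformly.

For large $k$ the minimizer in (8) is interior, so $m_k+\mu_kn_k=c_k$. This proves (2) for $(y_k,\tau_k,s_k,\mu_k)$.

*Step 4: the penalty is exact.* Suppose that $\Delta(y_k)^-\neq0$ for infinitely many $k$. Along these indices,

$$
\nu_k=\Delta(y_k)^-/|\Delta(y_k)^-| .
$$

Hence $\nu\ge0$ and $|\nu|=1$. For large such $k$, we have $\Delta_i(y_k)<0$ whenever $\nu_i>0$. Therefore $\nu\cdot\Delta(y_k)<0$.

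On the other hand, $\nu=(\tau^0-\tau^*)/\varepsilon$ belongs to $T$. By (b), $\nu+\kappa\tau^0\in W$ for every $\kappa>0$. Applying (c) and (5), and letting $\kappa\downarrow0$, gives $\nu\cdot\Delta(y_k)\ge0$. This contradiction proves (3) for all large $k$. □

## 4. Wolfe vector duality

The Wolfe type dual of (MP) is

$$
\text{(WD)}\qquad \text{Maximize }\big(\Phi_i^\omega(y)+\Gamma^\lambda(y)\big)_{i\in P}
$$

subject to

$$
y\in\mathcal Y,\qquad \lambda,\omega\text{ admissible},\qquad \tau>0,\qquad \sum_{i=1}^p\tau_i=1, \tag{9}
$$

$$
\tau\cdot(\Phi^\omega)'(y)+(\Gamma^\lambda)'(y)=0 . \tag{10}
$$

**Definition 2.** A feasible point $(y,\lambda,\omega,\tau)$ of (WD) is *minimal* if

$$
\tau\cdot\Phi^\omega(x)+\Gamma^\lambda(x)\ge\tau\cdot\Phi^\omega(y)+\Gamma^\lambda(y)\qquad(x\in\mathcal L).
$$

It is *strictly minimal* if, in addition, the inequality is strict for all $x\ne y$ near $y$.

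The following result is the weak duality argument of [5], stated in the form we need.

**Theorem 2 (Weak Duality).** *Let $(y,\lambda,\omega,\tau)$ be feasible for* (WD). *Suppose that at $y$ the functional $\tau\cdot\Phi^\omega$ is $(F,\rho_1)$-convex and $\Gamma^\lambda$ is $(F,\rho_2)$-convex, with $\rho_1+\rho_2\ge0$. Then the point is minimal. It is strictly minimal if either convexity is strict. Every minimal point satisfies*

$$
\tau\cdot J(x)\ge\tau\cdot\Phi^\omega(y)+\Gamma^\lambda(y)\qquad(x\in X). \tag{11}
$$

**Proof.** Add the two convexity inequalities. By (10) and sublinearity, the sum of the two $F$ terms is nonnegative. This gives the first two assertions, and (11) follows from (1). □

**Theorem 3 (Converse Duality).** *Let $(y^0,\lambda^0,\omega^0,\tau^0)$ be efficient for* (WD). *Assume that*

(i) *condition* (C) *holds at $y^0$; or else $f,g$ are $C^2$ and $\sum_i\tau^0_if^i_{vv}+\sum_j\lambda^0_jg^j_{vv}$ is positive definite along $y^0$;*

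(ii) *this point is strictly minimal, and every feasible point of the form $(y^0,\lambda^0,\omega^0,\tau)$ is minimal.*

*Then $y^0\in X$, $\Gamma^{\lambda^0}(y^0)=0$ and $\Phi^{\omega^0}(y^0)=J(y^0)$. Moreover, $y^0$ minimizes $\tau^0\cdot J$ on $X$ and is efficient for* (MP).

**Proof.** In Theorem 1 take

$$
\Psi_i=\Phi_i^{\omega^0}+\Gamma^{\lambda^0},\qquad G=-1,\qquad H=0 .
$$

Then $W=\{\tau>0:\tau\cdot\Psi'(y^0)=0\}$, so (a) and (b) hold. After normalization, the elements of $W$ are exactly the weights in (ii), so (c) holds. For both choices of $E$ below, (d) follows from (i). In (2) we have $\mu=0$. Write $\sigma=\sum_i\tau_i$.

Suppose that an admissible $\tilde\lambda$ satisfies $E(y^0)>0$, where $E=\Gamma^{\tilde\lambda}-\Gamma^{\lambda^0}$. With $\delta$ small, Theorem 1 gives $y,\tau,s$ such that $E(y)>0$ and $0<s<\sigma$. The function

$$
\lambda=\lambda^0+\frac{s}{\sigma}(\tilde\lambda-\lambda^0)
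$$

is admissible. By (2), the point $(y,\lambda,\omega^0,\tau/\sigma)$ is feasible for (WD). By (3), its objectives satisfy

$$
\Psi_i(y)+\frac s\sigma E(y)>\Psi_i(y^0)\qquad(i\in P).
$$

This contradicts efficiency, so no such $\tilde\lambda$ exists. Taking $\tilde\lambda=\lambda^0+k$, with $k$ from Lemma 1(b), shows that $y^0\in X$. Taking $\tilde\lambda=0$ shows that $\Gamma^{\lambda^0}(y^0)\ge0$, and equality follows from (1).

Suppose next that $\Phi_i^{\omega^0}(y^0)<J_i(y^0)$ for some $i$. Take $\tilde\omega$ from Lemma 1(a), and let $E=\Phi_i^{\tilde\omega}-\Phi_i^{\omega^0}$. Theorem 1 gives $y,\tau,s$ with $E(y)>0$ and $0<s<\tau_i$. Then

$$
\omega=\omega^0+\frac{s}{\tau_i}(\tilde\omega-\omega^0) \tag{12}
$$

is admissible, and $(y,\lambda^0,\omega,\tau/\sigma)$ is feasible. Its $i$th objective is $\Psi_i(y)+(s/\tau_i)E(y)>\Psi_i(y^0)$. Its other objectives are $\Psi_l(y)\ge\Psi_l(y^0)$. This again contradicts efficiency.

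Thus the primal and dual objective vectors agree. By (11), $y^0$ minimizes $\tau^0\cdot J$ on $X$. Since $\tau^0>0$, it is efficient. □

Assumption (ii) concerns only the arc $y^0$. It follows from the strict hypotheses of Theorem 2 at the dual points with this arc. For $C^2$ data, both (i) and (ii) follow from the nonstrict hypotheses if the second variation of $\tau^0\cdot\Phi^{\omega^0}+\Gamma^{\lambda^0}$ at $y^0$ is coercive in $\|\dot\eta\|_{L^2}$. Theorem 3 therefore includes that nondegenerate case, without closed range or linear independence assumptions.

## 5. Mond–Weir vector duality

The Mond–Weir type dual is

$$
\text{(MWD)}\qquad \text{Maximize }\Phi^\omega(y)\quad\text{subject to (9), (10) and }\ \Gamma^\lambda(y)\ge0 .
$$

**Definition 3.** A feasible point $(y,\lambda,\omega,\tau)$ of (MWD) is *minimal* if

$$
x\in\mathcal L,\quad \Gamma^\lambda(x)\le\Gamma^\lambda(y)\quad\Longrightarrow\quad \tau\cdot\Phi^\omega(x)\ge\tau\cdot\Phi^\omega(y).
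$$

It is *strictly minimal* if, in addition, the last inequality is strict for all such $x\neq y$ near $y$.

**Theorem 4 (Weak Duality).** *Let $(y,\lambda,\omega,\tau)$ be feasible for* (MWD). *Suppose that at $y$ the functional $\tau\cdot\Phi^\omega$ is $(F,\rho_1)$-pseudoconvex and $\Gamma^\lambda$ is $(F,\rho_2)$-quasiconvex, with $\rho_1+\rho_2\ge0$. Then the point is minimal. It is strictly minimal if the pseudoconvexity is strict. Every minimal point satisfies*

$$
\tau\cdot J(x)\ge\tau\cdot\Phi^\omega(y)\qquad(x\in X). \tag{13}
$$

**Proof.** If $\Gamma^\lambda(x)\le\Gamma^\lambda(y)$, then $F((\Gamma^\lambda)')\le-\rho_2d^2$. By (10) and sublinearity,

$$
F(\tau\cdot(\Phi^\omega)')\ge\rho_2d^2\ge-\rho_1d^2 .
$$

Pseudoconvexity gives the first two assertions. For $x\in X$ we have $\Gamma^\lambda(x)\le0\le\Gamma^\lambda(y)$, so (13) follows from (1). □

**Theorem 5 (Converse Duality).** *Let $(y^0,\lambda^0,\omega^0,\tau^0)$ be efficient for* (MWD). *Assume that*

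(i) *condition* (C) *holds at $y^0$;*

(ii) *every feasible point of the form $(y^0,\mu\lambda^0,\omega^0,\tau)$, with a constant $\mu\ge0$, is strictly minimal;*

(iii) *condition* (N) *holds, or there is no $\tau>0$ with $\tau\cdot(\Phi^{\omega^0})'(y^0)=0$.*

*Then $y^0\in X$, $\Gamma^{\lambda^0}(y^0)=0$ and $\Phi^{\omega^0}(y^0)=J(y^0)$. Moreover, $y^0$ minimizes $\tau^0\cdot J$ on $X$ and is efficient for* (MP).

The second alternative in (iii) holds in particular under the linear independence hypothesis of [5].

**Proof.** Write $\Psi=\Phi^{\omega^0}$ and $\Gamma=\Gamma^{\lambda^0}$, and again let $\sigma=\sum_i\tau_i$. In every application of Theorem 1 below, (d) follows from (i), and $\delta$ is taken sufficiently small. We first prove that $y^0\in X$ and $\Psi(y^0)=J(y^0)$.

*Case 1: $\bar\tau\cdot\Psi'(y^0)=0$ for some $\bar\tau>0$.* Here (N) holds. Put $T=\{\tau:\tau\cdot\Psi'(y^0)=0\}$. By (ii) with $\mu=0$, every positive $\tau\in T$ satisfies

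$$
\tau\cdot\Delta(x)\ge0\quad(x\in\mathcal L),\qquad\text{strictly for $x\ne y^0$ near $y^0$.} \tag{14}
$$

We apply Theorem 1 with $\bar\tau$ in place of $\tau^0$.

Suppose that $y^0\notin X$. By Lemma 1(c), choose $k$ such that

$$
\Gamma^k(y^0)>0,\qquad (\Gamma^k)'(y^0)\notin\operatorname{span}\{\Psi_1'(y^0),\dots,\Psi_p'(y^0)\}.
$$

Take $G=\Gamma^k-\Gamma^k(y^0)$, $H=1$ and $E=0$. Then (a) holds. The choice of $k$ forces $\mu=0$ in the definition of $W$, so (b) holds with the above $T$. Condition (c) follows from (14).

Theorem 1 gives $y,\tau,\mu,s$ with

$$
\Psi(y)\ge\Psi(y^0),\qquad 0<\Gamma^k(y)\le\Gamma^k(y^0)-s .
$$

By (2), the point $(y,\mu k/\sigma,\omega^0,\tau/\sigma)$ is feasible for (MWD). Since $y\neq y^0$, (14) shows that at least one objective has increased strictly. This contradicts efficiency. Hence $y^0\in X$.

If $\Psi_i(y^0)<J_i(y^0)$ for some $i$, take $G=-1$, $H=0$ and $E=\Phi_i^{\tilde\omega}-\Psi_i$, with $\tilde\omega$ from Lemma 1(a). Conditions (a)–(c) again hold. With $\omega$ given by (12), Theorem 1 produces a feasible point $(y,0,\omega,\tau/\sigma)$ that improves the $i$th objective and decreases none. Thus $\Psi(y^0)=J(y^0)$.

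*Case 2: no such $\bar\tau$ exists.* By (10), $\Gamma'(y^0)\ne0$. Take

$$
G=\Gamma-\Gamma(y^0),\qquad T=\{\tau:\ \tau\cdot\Psi'(y^0)\in\operatorname{span}\{\Gamma'(y^0)\}\}.
$$

Let $\tau\in T$ be positive, and write $\tau\cdot\Psi'(y^0)+\mu\Gamma'(y^0)=0$. If $\mu\le0$, then $\bar\tau=\tau-\mu\tau^0$ is positive and satisfies $\bar\tau\cdot\Psi'(y^0)=0$, which is excluded. Thus $\mu>0$. This proves (b), and (c) follows from (ii).

Suppose that $y^0\notin X$. Take $E=0$ and $H=\Gamma^k$, with $k$ from Lemma 1(b). Then $H>0$ near $y^0$, so (a) holds. For the output of Theorem 1, put

$$
\lambda=\frac{\mu}{\sigma}(\lambda^0+sk).
$$

The equation $\mu G_s(y)=0$ gives $\Gamma^\lambda(y)=\mu\Gamma(y^0)/\sigma\ge0$. Hence $(y,\lambda,\omega^0,\tau/\sigma)$ is feasible for (MWD). Also $G(y)\le-sH(y)<0$, so $y\neq y^0$. Now (3) and (c) give $\Delta(y)\ge0$ and $\tau^0\cdot\Delta(y)>0$, contrary to efficiency.

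If $\Psi_i(y^0)<J_i(y^0)$ for some $i$, take instead $H=0$ and $E=\Phi_i^{\tilde\omega}-\Psi_i$. Define $\omega$ by (12) and put $\lambda=\mu\lambda^0/\sigma$. Again $\Gamma^\lambda(y)=\mu\Gamma(y^0)/\sigma\ge0$. The feasible point $(y,\lambda,\omega,\tau/\sigma)$ improves the $i$th objective and decreases none, which is impossible.

In both cases, $y^0\in X$ and $\Psi(y^0)=J(y^0)$. Dual feasibility and (1) give $\Gamma(y^0)=0$. The remaining assertions follow from (13). □

**Corollary 1.** *Let all $f^i$ and $g^j$ be convex in $(x,v)$, let one $f^i$ be strictly convex in $(x,v)$, and let $X\ne\emptyset$. A feasible point $(y,\lambda,\omega,\tau)$ of either* (WD) *or* (MWD) *is efficient if and only if $y\in X$ and its objective vector equals $J(y)$. In that case $y$ is efficient for* (MP).

**Proof.** Conditions (C) and (N) hold. Every dual feasible point is strictly minimal, because $\tau\cdot\Phi^\omega+\Gamma^\lambda$ is strictly convex and stationary at $y$. Necessity follows from Theorems 3 and 5. Sufficiency follows from (11) and (13), since all dual weights are positive. □

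**Remark 1.** The proofs change multipliers only by constant factors, smooth bumps and convex combinations with smooth coefficients. They therefore remain valid if $\lambda$ and $\omega$ are required to be continuous and piecewise smooth, as in [5]. Also, each improving arc can be taken arbitrarily near $y^0$. Efficiency among dual points with nearby arcs is thus enough.

**Remark 2.** In [5] the functions $\omega_1,\dots,\omega_p$ are required to coincide. Theorems 3 and 5 hold for that version if all nonzero $B_i$ are equal. They also hold if the $B_i$ are constant and the distinct ones have linearly independent ranges.

To see this, let $\Pi$ be the identity in the first case. In the second, choose $\Pi$ with $B_i\Pi=B_i$ and $B_l\Pi=0$ whenever $B_l\ne B_i$. In Lemma 1(a) use $\tilde\omega=\omega+h\Pi(e-\omega)$, and in (12) replace $\tau_i$ by $\sum_{l:B_l=B_i}\tau_l$. The objectives with $B_l=B_i$ then increase, and the others do not decrease.

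We finish with examples showing the role of the assumptions. The first is finite-dimensional.

**Example 1 (The static analogue of Theorem 5 fails).** Minimize $((x-1)^2,(x+1)^2)$ over $x\in R$, subject to $\frac32-x\le0$. The Mond–Weir constraints are

$$
2(y-\tau_1+\tau_2)=\lambda\ge0,\qquad \lambda(\tfrac32-y)\ge0,
$$

and they imply $-1<y\le\frac32$. In this interval, only $y=0$ makes both objectives at least $1$. Thus $y=0$, $\lambda=0$, $\tau=(\frac12,\frac12)$ is dual efficient, although $y=0$ is not primal feasible. In a variational problem, Lemma 1(c) supplies the direction that is missing here.

The remaining examples apply to both duals. At a feasible point of (MWD), its objective vector is at most that of (WD). Unless stated otherwise, $n=1$, $I=[0,1]$, $\alpha=\beta=0$ and $B_i=0$. Put $u(t)=t(1-t)$.

**Example 2 (Strict minimality).** Let $p=1$, $I=[0,\pi]$, $f=\dot x^2-x^2$ and $g=x-1$. Conditions (C) and (N) hold. By Wirtinger's inequality the objective is convex, so every dual feasible point is minimal. The dual values are therefore at most $J(0)=0$. The value $0$ is attained at $y^0=2\sin t$, $\lambda^0=0$, but $y^0\notin X$.

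**Example 3 (Strict convexity in the derivative).** Let $f^1=\frac12(x-1)^2$, $f^2=\frac12(x+1)^2$ and $g=t(x+u)$. Then $-u\in X$, (N) holds, and every dual feasible point is strictly minimal. Equation (10) reads $y=\tau_1-\tau_2-t\lambda$. Since $y(0)=0$, we have $\tau_1=\tau_2$ and $y=-z$, where $z=t\lambda\ge0$. The second Wolfe objective is

$$
\frac12-\int_0^1\Big[\frac12z^2+(1-u)z\Big]dt .
$$

It is maximal only at $z=0$. Hence $y^0=0$, $\lambda^0=0$ is efficient for both duals, but $y^0\notin X$.

**Example 4 (Zero weights).** Enlarge the duals by allowing $\tau\ge0$. Let $f^1=\frac12\dot x^2-2x$, $f^2=f^1+6x$ and $g=x-\frac18$. A dual arc has the form $y=u-z$, where

$$
-\ddot z=w:=6\tau_2+\lambda\ge0,\qquad z(0)=z(1)=0 .
$$

Thus $z\ge0$, $\int\dot z^2=\int wz$, and $\int\lambda u\le\int wu=2\int z$. The second Wolfe objective, minus its value at $y=u$, $\lambda=0$, equals

$$
\frac12\int wz-6\int z+\int\lambda\Big(u-\frac18-z\Big)\le-3\int z+\int\lambda u\le-\int z .
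$$

So $y^0=u$, $\lambda^0=0$, $\tau^0=(1,0)$ is efficient for both enlarged duals. However, $u(\frac12)>\frac18$, so $y^0\notin X$.

**Example 5 (A single auxiliary function).** Let $\alpha=\beta=1$, $f^1=f^2=\frac12\dot x^2$, $B_1=1$, $B_2=4$ and $g=-1$. Require $\omega_1=\omega_2=\omega$, so that $|\omega|\le\frac12$. Put $y_c=1-cu/2$. The point

$$
y^0=y_{3/4},\qquad \lambda^0=0,\qquad \omega^0=\tfrac12,\qquad \tau^0=(\tfrac56,\tfrac16)
$$

is feasible for both duals. Denote its objective vector by $D^0$.

Every feasible point is strictly minimal by strict convexity. Comparing such a point with the positive arc $y^0$ shows that its objective vector $D$ and weights $\tau$ satisfy $\tau\cdot D\le\tau\cdot D^0$. Hence the displayed point is dual efficient.

However, $y_1$ is the unique minimizer of $J_1$, we have $0<y_1\le y^0$, and $J_2(x)=J_1(x)+\int|x|$. Thus $y_1$ is better than $y^0$ in both primal objectives. Some restriction on the matrices is therefore necessary in Remark 2.
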